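# Exact Thresholds for Sign-Changing Conjugate Gradient Parameters in Viscosity Approximation of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient viscosity algorithm of Li, Che, and Tan requires an inverse strongly monotone operator, and its conjugate parameters $\gamma_n\in(0,1/2)$ tend to zero. We determine which ranges of $\gamma_n$ allow it to solve every solvable monotone variational inequality with a given Lipschitz constant. We take the equilibrium bifunctions to be zero and use plain viscosity with a contraction into the constraint set. As in the original algorithm, the step sizes vary slowly and stay away from zero. For $0\le a<1$ and $0<b<1$, a parameter schedule with $-a\le\gamma_n\le b$ that converges strongly on all these problems exists if and only if $2a+b>1$. If the relaxation parameters must converge, such a schedule with $|\gamma_n|\le\rho$ exists if and only if $\rho>\sqrt{\sqrt5-2}=0.4858\ldots$. The convergent schedules use small steps and periodic, sign-changing $\gamma_n$. We identify their limit, which can differ from the usual viscosity solution. An example shows that the convergence result does not extend to general equilibrium bifunctions.

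## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For $B:C\to H$, the variational inequality problem asks for $x\in C$ with
$$\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
We write $\mathrm{VI}(C,B)$ for the set of such points.

Iiduka and Yamada [1] used conjugate gradient directions in optimization over fixed point sets. For a nonexpansive mapping $T$, Sakurai and Iiduka [2] combined Halpern's iteration with a direction of the form
$$d_{n+1}=Tx_n-x_n+\gamma_nd_n.\tag{2}$$

In 2018, Li, Che, and Tan [3] applied this idea to common solutions of (1) and a split generalized equilibrium problem. Up to a scaling of $d_n$, their algorithm is
$$\begin{aligned}u_n&=S_nx_n,\qquad d_{n+1}=T_nu_n-u_n+\gamma_nd_n,\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nD)(u_n+d_{n+1}).\end{aligned}\tag{3}$$
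Here $S_n$ is built from the equilibrium resolvents, $f$ is a contraction, $D$ is strongly positive, and
$$T_n=I+\omega_n\big(P_C(I-\lambda_nB)-I\big),\qquad\omega_n=\frac{4\beta}{2\beta+\lambda_n}.\tag{4}$$
Their convergence theorem assumes that $B$ is $\beta$-inverse strongly monotone, that $\gamma_n\in(0,1/2)$, and that $\gamma_n=o(\alpha_n)$. The conjugate term is thus treated as an error in a method that converges without it.

Inverse strong monotonicity excludes bilinear saddle point problems. For a merely monotone Lipschitz mapping, one usually lets $\lambda_n\to0$ [4] or modifies the projected step, as in the extragradient method [5] and the reflected gradient method [6]. In (3), by contrast, $B$ is accessible only through $P_C(I-\lambda_nB)$, which then need not be nonexpansive.

The closest earlier results concern unconstrained problems. Gidel et al. [7] showed that constant negative momentum gives convergence on bilinear games when the players update in turn. Shugart, Wang, and Altschuler [8] extended this to smooth convex-concave functions. Shugart and Altschuler [9] obtained convergence from periodically negative step sizes that differ between the players. These methods use the two-player structure, which (1) does not have in general. Lorraine et al. [10] treated bilinear games by complex momentum. Pethick, Xie, and Cevher [11] proved convergence for monotone equations by averaging the current point with the result of two forward steps. Finally, when $C=H$, the heavy-ball method with momentum alternately $0$ and $-1$ is exactly the extragradient method.

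This last observation suggests asking whether a much smaller conjugate term can replace inverse strong monotonicity, even under constraints. We answer the question for $S_n=P_C$, $D=I$, $\gamma=1$, and $f(H)\subset C$, keeping the conditions of [3] on $\alpha_n$, $\beta_n$, and $\lambda_n$. The critical bound on $|\gamma_n|$ is $1/3$. If $\{\beta_n\}$ must converge, it is
$$\rho_*=\sqrt{\sqrt5-2}=0.485868\ldots.$$
Both values are below the bound $1/2$ used in [3], but negative parameters are indispensable. The lower bounds cover nonperiodic schedules and include the critical values themselves. To our knowledge, these thresholds and the description (8) of the limit are new.

## 2. Preliminaries

A mapping $B:C\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\beta$-inverse strongly monotone* if this inner product is always at least $\beta\|Bx-By\|^2$.

From now on, $B$ is monotone and $1$-Lipschitz, and $\Omega:=\mathrm{VI}(C,B)\neq\emptyset$. Other Lipschitz constants are covered by rescaling the step size. By Minty's lemma,
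$$\Omega=\{x\in C:\langle By,y-x\rangle\ge0\ \ \forall y\in C\},$$
so $\Omega$ is closed and convex.

**Lemma 1** (see [12]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\mu_n)a_n+\mu_nb_n$, where $\mu_n\in(0,1)$, $\sum\mu_n=\infty$, and $\limsup b_n\le0$. Then $a_n\to0$.*

For $\lambda>0$ and $x\in C$, put $G=\lambda B$ and
$$p(x)=P_C(x-Gx),\qquad r(x)=x-p(x),\qquad N(x)=r(x)-Gx.\tag{5}$$
The characterization of the projection gives
$$\langle N(x),y-p(x)\rangle\le0,\quad\forall y\in C.\tag{6}$$
For $q\in\Omega$ we have $p(q)=q$ and $N(q)=-Gq$. Define
$$W_q(x)=\langle Gx,r(x)\rangle-\tfrac12\|r(x)\|^2-\langle Gq,x-q\rangle.\tag{7}$$
The first two terms form Fukushima's regularized gap function [13]. The idea of adding a squared distance to this function comes from the analysis of continuous projection dynamics; see [14].

**Lemma 2.** *Let $x,x'\in C$ and $q\in\Omega$, and let $\Delta$ denote the increment from $x$ to $x'$. Then*

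*(i) $\langle x-q-N(x)+N(q),r(x)\rangle\ge0$;*

*(ii) $2\langle\Delta r,\Delta x\rangle\ge\|\Delta r\|^2-\lambda^2\|\Delta x\|^2$;*

*(iii) $\Delta W_q\le-\langle N(x)-N(q),\Delta x\rangle+\langle\Delta G,r(x')\rangle-\frac12\|\Delta r\|^2$;*

*(iv) $\frac12\|p(x)-q\|^2-\frac12\|x-q\|^2\le W_q(x)\le\langle Gx-Gq,r(x)\rangle-\frac12\|r(x)\|^2$.*

*Proof.* By (6), $\langle\Delta N,\Delta p\rangle\ge0$ for any two points of $C$. The expression in (i) equals
$$\langle Gx-Gq,x-q\rangle+\langle N(x)-N(q),p(x)-q\rangle,$$
so it is nonnegative.

The inequality $\langle\Delta r-\Delta G,\Delta x-\Delta r\rangle\ge0$ and monotonicity give $\langle\Delta r,\Delta x\rangle\ge\|\Delta r\|^2-\lambda\|\Delta x\|\|\Delta r\|$. This implies (ii).

For (iii), expand
$$\Delta W_q=\langle\Delta G,r(x')\rangle-\langle N(x),\Delta x-\Delta p\rangle-\tfrac12\|\Delta r\|^2-\langle Gq,\Delta x\rangle$$
and use $\langle N(x),\Delta p\rangle\le0$.

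For (iv), write $p=p(x)$ and $r=r(x)$. Monotonicity and (6) give
$$W_q(x)\ge\langle Gx,q-p\rangle-\tfrac12\|r\|^2\ge\langle r,q-p\rangle-\tfrac12\|r\|^2,$$
which is the lower bound. The upper bound follows from $\langle Gq,p-q\rangle\ge0$. □

The next lemma identifies the point that the algorithm will select.

**Lemma 3.** *Let $f:H\to C$ be $\eta$-Lipschitz, where $\eta(1+\lambda)<1$.*

*(i) There is exactly one $q\in\Omega$ such that*
$$\langle q-f(q),(I+\lambda B)z-(I+\lambda B)q\rangle\ge0,\quad\forall z\in\Omega.\tag{8}$$

*(ii) Let $\{x_n\}\subset C$ be bounded with $r(x_n)\to0$. Then its weak cluster points lie in $\Omega$,*
$$\langle Gx_n,z-x_n\rangle\to0\quad\text{and}\quad\langle Gz,z-x_n\rangle\to0,\quad\forall z\in\Omega,\tag{9}$$
*and $\limsup\langle f(q)-q,(I+G)x_n-(I+G)q\rangle\le0$.*

*Proof.* (i) By (1) and monotonicity, $\langle Gz,z'-z\rangle=0$ for all $z,z'\in\Omega$. For $v\in C$, put $\psi_v(z)=\langle Gz,v-z\rangle$. We first show that $\psi_v$ is concave on $\Omega$.

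Let $z=\mu z_1+(1-\mu)z_2$ with $z_1,z_2\in\Omega$ and $\mu\in[0,1]$. For $0<\epsilon<1$, put $y=z+\epsilon(v-z)$. Then
$$\langle Gy,y-z_j\rangle\ge\langle Gz_j,y-z_j\rangle=\epsilon\psi_v(z_j),\quad j=1,2.$$
Averaging gives $\langle Gy,v-z\rangle\ge\mu\psi_v(z_1)+(1-\mu)\psi_v(z_2)$. Letting $\epsilon\to0$ proves concavity.

Hence $\frac12\|z-v\|^2-\psi_v(z)$ is continuous and strongly convex on $\Omega$. Its unique minimizer $q=J(v)$ is characterized by
$$\langle q-v,z-q\rangle+\psi_v(q)-\psi_v(z)\ge0,\quad\forall z\in\Omega.$$
Since $\psi_v(z)=\langle Gz,v-q\rangle$ on $\Omega$, this is (8) with $v$ in place of $f(q)$. Adding these inequalities for two points $v,v'$ gives $\|J(v)-J(v')\|\le(1+\lambda)\|v-v'\|$. Thus $J\circ f$ is a contraction of $\Omega$, and (i) follows.

(ii) By (6), $\liminf\langle Gx_n,y-x_n\rangle\ge0$ for every $y\in C$. Monotonicity and Minty's lemma place all weak cluster points in $\Omega$. For $z\in\Omega$ we also have $\langle Gx_n,z-x_n\rangle\le\langle Gz,z-x_n\rangle\le0$, which proves (9).

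Pass to a subsequence that realizes the upper limit and satisfies $x_n\rightharpoonup z\in\Omega$. Put $v=f(q)$ and $y=z+\epsilon(v-z)$. From $\langle Gx_n,y-x_n\rangle\le\langle Gy,y-x_n\rangle$ and (9) we obtain
$$\limsup\langle Gx_n,v-q\rangle=\limsup\langle Gx_n,v-x_n\rangle\le\langle Gy,v-z\rangle.$$
As $\epsilon\to0$, the right side tends to $\psi_v(z)=\langle Gz,v-q\rangle$. The last assertion now follows from (8). □

We turn to the scalar quantities that govern convergence. Let $\{t_n\}_{n\in\mathbb Z}$ be positive and bounded, and let $|\gamma_n|\le\rho<1$ for $n\in\mathbb Z$. Let $s_n$ and $c_n$ be the unique bounded solutions of
$$s_n=1+\gamma_ns_{n-1},\qquad c_n=t_n+\gamma_{n+1}c_{n+1}.\tag{10}$$
Thus $c_n=\lim_{m\to\infty}c_{n,m}$, where $c_{n,m}=\sum_{j=n}^m\gamma_{n+1}\cdots\gamma_j\,t_j$ and empty products equal $1$. Weights like $c_n$ were used for inertial methods by Attouch and Cabot [15]. Put
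$$Q_n=c_n^2\left(s_n-\tfrac12\right),\qquad Q_n'=t_ns_n^2\left(c_n-\tfrac12t_n\right).\tag{11}$$
Since $s_n(c_n-t_n)=(s_{n+1}-1)c_{n+1}$, we have
$$2(Q_n'-Q_n)=(s_n-1)^2c_n^2-(s_{n+1}-1)^2c_{n+1}^2.\tag{12}$$
A *block* is a finite set $\mathcal I$ of consecutive integers. By (12), the sums of $Q_n$ and of $Q_n'$ over a block differ by a uniformly bounded amount.

If $t_n\equiv1$ and $\rho<1/2$, then
$$s_n,\ c_n,\ c_{n,m}\in\left[\frac{1-2\rho}{1-\rho},\frac1{1-\rho}\right],\tag{13}$$
because this interval contains $1$ and is invariant under each map $s\mapsto1+\gamma_ns$. If moreover $\gamma_n=(-1)^n\rho$, then $(s_n,c_n)$ alternates between $(S,\sigma)$ and $(\sigma,S)$, where
$$S=\frac{1+\rho}{1+\rho^2},\qquad\sigma=\frac{1-\rho}{1+\rho^2},\qquad Q_0+Q_1=\frac{1-4\rho^2-\rho^4}{(1+\rho^2)^3}.\tag{14}$$
The last expression vanishes at $\rho=\rho_*$.

**Assumption 4.** The sequences $t_n>0$ and $\gamma_n\in(-1,1)$ have a common period, and

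(i) $s_n>0$ for all $n$;

(ii) $\inf_{m\ge n}c_{n,m}>0$;

(iii) the sum of $Q_n$ over a period is negative.

This assumption will give convergence. The next two lemmas bound the sums of $Q_n$ from below without any periodicity.

**Lemma 5.** *Let $a\ge0$, $0<b<1$, and $2a+b\le1$. If $-a\le\gamma_n\le b$ and $0<\underline t\le t_n\le1$ for all $n$, then there are $\delta,K>0$ such that $\sum_{\mathcal I}Q_n\ge\delta|\mathcal I|-K$ for every block $\mathcal I$.*

*Proof.* The interval $[1/2,1/(1-b)]$ contains $1$ and is invariant under each map $s\mapsto1+\gamma_ns$. So it contains all $s_n$, and $Q_n\ge0$.

The admissible sequences form a compact set in the product topology, on which each $Q_n$ is continuous. It therefore suffices to show that $Q_0,Q_1,Q_2,Q_3$ cannot all vanish.

Suppose that they do. Since $t_n>0$, two consecutive $c_n$ cannot both vanish. Hence $s_j=1/2$ for $j=2$ or $j=3$. This forces $s_{j-1}=1/(1-b)$ and then, since $b>0$, also $s_{j-2}=1/(1-b)$. Therefore $c_{j-2}=c_{j-1}=0$, a contradiction. □

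**Lemma 6.** *Let $t_n\equiv1$ and $|\gamma_n|\le\rho_*$. There are absolute constants $\delta,K>0$ such that every block $\mathcal I$ satisfies*
$$\sum_{\mathcal I}Q_n\ge\delta\sum_{\mathcal I}\chi_n-K,\qquad\chi_n:=\rho_*-|\gamma_n|+|\gamma_n+\gamma_{n-1}|.\tag{15}$$

*Proof.* Write $\rho=\rho_*$. By (13), all $s_n$ and $c_n$ lie in $[1/20,2]$. In (14) we have $S=1.20209\ldots$ and $\sigma=0.41594\ldots$, with $1-\rho S=\sigma$ and $S-1=\rho\sigma$.

*Step 1 (choice of a multiplier).* Consider the cubic
$$h(s)=(1-\rho s)^2(s-\tfrac12)+s^2(\tfrac12-\rho s)+\nu\big[(s-1)^2-\rho^2(1-\rho s)^2\big].$$
By (14), $h(S)=0$ for every $\nu$. We also obtain $h'(S)=0$ by choosing
$$\nu=\frac{\rho S^2+\rho\sigma(2S-1)+S(1-2\sigma)-\sigma^2}{2\rho(1-\rho)}=2.0315\ldots.$$
Put $k=\frac12+\nu\rho^2=0.9795\ldots$. We will use only $\nu>2$ and $k<1$.

The leading coefficient of $h$ is $-\rho(1-\rho)$, and its quadratic coefficient is $A=\frac12+\nu-k\rho^2-2\rho>\frac54$. Since $\rho(1-\rho)<\frac14$, it follows that
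$$h(s)=(s-S)^2\big(A-\rho(1-\rho)(s+2S)\big)\ge0,\quad\forall s\le2.$$

*Step 2 (regrouping the sum).* Let $\nu_n=\nu$ if $\gamma_n\ge0$, and $\nu_n=0$ otherwise. Put
$$\begin{aligned}\ell_n&=Q_n+\nu_n\big[(s_n-1)^2-\rho^2c_n^2\big],\\ \ell_n'&=Q_{n-1}'+\nu_n\big[(c_{n-1}-1)^2-\rho^2s_{n-1}^2\big].\end{aligned}\tag{16}$$
By (10),
$$Q_n+Q_{n-1}'=\ell_n+\ell_n'+\nu_n(\rho^2-\gamma_n^2)(s_{n-1}^2+c_n^2).\tag{17}$$
For each $n$ with $\gamma_n<0$, join $\ell_n$ to $\ell_{n-1}$ if $\gamma_{n-1}\ge0$, and join $\ell_n'$ to $\ell_{n+1}'$ if $\gamma_{n+1}\ge0$. With $g=-\gamma_n$, $s=s_{n-1}$, and $c=c_n$, these two sums are $F_g(s,c)$ and $F_g(c,s)$, respectively, where
$$F_g(s,c)=(1-gc)^2(s-k)+\nu(s-1)^2+c^2(\tfrac12-gs).\tag{18}$$

*Step 3 (estimating the groups).* There are three cases.

(a) The term $\ell_n$ is unjoined. If $\gamma_n,\gamma_{n+1}\ge0$, then $s_n\ge1$ and $\ell_n\ge(1-k)c_n^2$. Otherwise $\gamma_{n-1},\gamma_n<0$, so $s_{n-1}<1$ and $\ell_n\ge(\frac12-\rho)c_n^2$. Thus every unjoined $\ell_n$ exceeds a positive absolute constant. Reversing time gives the same for $\ell_n'$.

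(b) A negative $\gamma_n$ has exactly one nonnegative neighbor. By symmetry, assume $\gamma_{n-1}\ge0>\gamma_{n+1}$, so that $s\ge1>c$. If $gs\le\frac12$, then $F_g(s,c)\ge0$ termwise. Otherwise, with $w=s-1$,
$$F_g(s,c)\ge\tfrac14w+2w^2+\tfrac12-\rho-\rho w\ge\tfrac12-\rho-\tfrac1{128}>0.$$

(c) A negative $\gamma_n$ has two nonnegative neighbors. Then $s,c\in[1,2]$, and (18) gives
$$F_g(s,c)+F_g(c,s)\ge F_\rho(s,c)+F_\rho(c,s)+2(\rho-g).$$
The sum $F_\rho(s,c)+F_\rho(c,s)$ equals
$$(\tfrac12+\nu-k\rho^2)(s^2+c^2)-\rho(1-\rho)sc(s+c)-4\rho sc+(1+2\rho k-2\nu)(s+c)+2(\nu-k).$$
For fixed $s+c$, this decreases as $sc$ increases. Hence it is at least $2h((s+c)/2)\ge0$.

Let $m$ count the $n\in\mathcal I$ for which $\gamma_{n-1}$ and $\gamma_n$ are both negative or both nonnegative. Groups that cross an end of $\mathcal I$ contribute a bounded amount. So (12), (17), and (a)–(c) give absolute constants $\delta_0,K>0$ with
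$$2\sum_{\mathcal I}Q_n\ge\delta_0\Big(m+{\sum}'(\rho-|\gamma_n|)\Big)-K.$$
Here $\sum'$ runs over $\mathcal I$ but omits the negative parameters that have a negative neighbor. At most $2m+2$ terms are omitted. Finally, $|\gamma_n+\gamma_{n-1}|$ is at most $1$ for the $m$ counted indices, and at most $(\rho-|\gamma_n|)+(\rho-|\gamma_{n-1}|)$ for the others. This proves (15). □

## 3. Main Results

Fix $\eta\in[0,1)$. A *problem* consists of $H$, $C$, and $B$ as in Section 2, an $\eta$-Lipschitz mapping $f:H\to C$, and a point $x_0\in C$.

A *schedule* consists of a number $\beta>0$, which is now only a tuning constant, and sequences $\alpha_n,\beta_n\in(0,1)$, $\lambda_n\in(0,2\beta)$, and $\gamma_n\in\mathbb R$ with $\sup|\gamma_n|<1$. We require the following conditions, labeled as in [3]:

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C4) $\liminf\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$.

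**Algorithm 7.** With $T_n$ given by (4) and $d_0=T_0x_0-x_0$, compute
$$\begin{aligned}u_n&=P_Cx_n,\qquad d_{n+1}=T_nu_n-u_n+\gamma_nd_n,\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)(u_n+d_{n+1}).\end{aligned}\tag{19}$$

A schedule is *universal* if, for every problem, $\{x_n\}$ converges strongly to a point of $\Omega$. We begin with the lower bounds.

**Theorem 8.** *Suppose that a schedule satisfies one of the following:*

*(i) $-a\le\gamma_n\le b$ for all $n$, where $a\ge0$, $0<b<1$, and $2a+b\le1$;*

*(ii) $\{\beta_n\}$ converges and $|\gamma_n|\le\rho_*$ for all $n$.*

*Let $C=H=\mathbb C\cong\mathbb R^2$, $Bx=i\theta x$, $f=0$, and $x_0=1$. Then $|x_n|\to\infty$ for all sufficiently small $\theta>0$.*

*Proof.* Put $\zeta_n=\theta\omega_n\lambda_n$ and $\hat t_n=1-\alpha_n-\beta_n$. The iteration is
$$d_{n+1}=-i\zeta_nx_n+\gamma_nd_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\hat t_nd_{n+1}.\tag{20}$$
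By (C4), the numbers $\zeta_n/\theta$ lie in a compact subset of $(0,\infty)$, and their increments tend to zero.

Let $t_n=1-\beta_n$ in case (i), and $t_n\equiv1-\lim\beta_n$ in case (ii). In both cases $\hat t_n-t_n\to0$. Extend $t_n$ and $\gamma_n$ to negative indices by their values at $0$. Take $\rho=\max\{a,b\}$ in case (i) and $\rho=\rho_*$ in case (ii).

*Step 1 (the growth rate for a fixed frequency).* Choose $\epsilon\in(0,1/4)$ with $\kappa:=\rho/(1-2\epsilon)^2<1$, and put $\bar\zeta=(1-\kappa)\epsilon$. For complex $|\zeta|\le\bar\zeta$, consider
$$v_n=-i\zeta+\frac{\gamma_nv_{n-1}}{1+t_{n-1}v_{n-1}}.\tag{21}$$
Each step maps the disc $|v|\le\epsilon$ into itself and is a $\kappa$-contraction there. Hence (21) has a unique two-sided solution $v_n(\zeta)$ in that disc. As a uniform limit of iterates, it is holomorphic for $|\zeta|<\bar\zeta$.

Put $L_n(\zeta)=\log(1+t_nv_n(\zeta))$. Comparing Taylor coefficients in (21) gives $v_n=-is_n\zeta+m_n\zeta^2+\cdots$, where $\{m_n\}$ is bounded and $m_n=\gamma_n(m_{n-1}+t_{n-1}s_{n-1}^2)$. Therefore
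$$L_n(\zeta)=-it_ns_n\zeta+\left(t_nm_n+\tfrac12t_n^2s_n^2\right)\zeta^2+\zeta^3E_n(\zeta).\tag{22}$$
On $|\zeta|\le\bar\zeta/2$, Cauchy's estimates show that the $E_n$ are uniformly bounded and that the $v_n$ and $L_n$ are uniformly Lipschitz.

Since $c_{n+1}m_{n+1}=(c_n-t_n)(m_n+t_ns_n^2)$, the quadratic coefficient in (22) equals $Q_n'+c_nm_n-c_{n+1}m_{n+1}$. By (12), for real $\zeta$ and uniformly over blocks,
$$\sum_{\mathcal I}\operatorname{Re}L_n(\zeta)=\zeta^2\sum_{\mathcal I}Q_n+\zeta^3\sum_{\mathcal I}\operatorname{Re}E_n(\zeta)+O(1).\tag{23}$$

*Step 2 (the growth rate is positive).* We claim that there are a constant $K$ and a positive continuous function $g$ such that, for all small $\zeta>0$ and all blocks,
$$\sum_{\mathcal I}\operatorname{Re}L_n(\zeta)\ge g(\zeta)|\mathcal I|-K.\tag{24}$$
In case (i), this follows from (23) and Lemma 5 with $g(\zeta)=\delta\zeta^2/2$.

In case (ii), multiplying $v_n$ and $\zeta$ by the constant $t_n$ reduces the claim to $t_n\equiv1$. First consider a sequence $\tilde\gamma_n$ that alternates between $\rho$ and $-\rho$, and mark the associated quantities by a tilde. Then $\tilde v_n$ has period two. The number $\mu=\exp(\tilde L_0+\tilde L_1)$ is therefore an eigenvalue of the two-step matrix of
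$$x_{n+1}=(1-i\zeta+\tilde\gamma_n)x_n-\tilde\gamma_nx_{n-1}.$$
That matrix has trace $(1-i\zeta)^2-\rho^2$ and determinant $-\rho^2$. Writing $\mu=Me^{i\phi}$, we obtain
$$\left(M-\frac{\rho^2}M\right)\cos\phi=1-\rho^2-\zeta^2,\qquad\left(M+\frac{\rho^2}M\right)\sin\phi=-2\zeta.$$
Here $M\ge(1-\epsilon)^2>\rho$. If $M\le1$, the identity $(1+\rho_*^2)^2=2(1-\rho_*^2)$ would give
$$1\ge\left(1-\frac{\zeta^2}{1-\rho^2}\right)^2+\frac{4\zeta^2}{(1+\rho^2)^2}=1+\frac{\zeta^4}{(1-\rho^2)^2}.$$
Hence $M=M(\zeta)>1$. By (12) and (14), the quadratic coefficients in (22) cancel over a period. Thus
$$\zeta^3\operatorname{Re}(\tilde E_{n-1}+\tilde E_n)=\log M(\zeta)>0.$$

Return to the given sequence and fix $n$. Choose the alternating sequence with $|\gamma_n-\tilde\gamma_n|=\rho-|\gamma_n|$. Then $|\gamma_{n-j}-\tilde\gamma_{n-j}|\le\chi_n+\cdots+\chi_{n-j}$ for all $j\ge0$. For every $l$ and all complex $|\zeta|\le\bar\zeta$, (21) gives
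$$|v_l-\tilde v_l|\le\kappa|v_{l-1}-\tilde v_{l-1}|+|\gamma_l-\tilde\gamma_l|.$$
Iterating this inequality and applying Cauchy's estimates to $L_l-\tilde L_l$, we find
$$|E_{n-1}-\tilde E_{n-1}|+|E_n-\tilde E_n|\le K\sum_{j\ge0}\kappa^j\chi_{n-j},\qquad|\zeta|\le\bar\zeta/2.$$
Summing over $n\in\mathcal I$ and using (23) and Lemma 6 yields
$$\sum_{\mathcal I}\operatorname{Re}L_n(\zeta)\ge(\delta\zeta^2-K\zeta^3)\sum_{\mathcal I}\chi_n+\tfrac12|\mathcal I|\log M(\zeta)-K.$$
This proves (24) in case (ii).

*Step 3 (the actual iterates diverge).* Choose $n_0$ with $\alpha_n\le\epsilon$ for $n\ge n_0$. At $\theta=0$, all $d_n$ vanish and all $x_n$ are positive. So for small $\theta$, we have $x_{n_0}\ne0$ and $|d_{n_0+1}/x_{n_0}|\le\epsilon$. We also take $\theta$ so small that every $\zeta_n$ is at most $\bar\zeta/2$ and lies in the range of (24).

By (20), the ratios $\hat v_n=d_{n+1}/x_n$ satisfy
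$$\frac{x_{n+1}}{x_n}=1-\alpha_n+\hat t_n\hat v_n,\qquad\hat v_{n+1}=-i\zeta_{n+1}+\frac{\gamma_{n+1}\hat v_n}{1-\alpha_n+\hat t_n\hat v_n}.$$
Induction gives $x_n\ne0$ and $|\hat v_n|\le\epsilon$ for $n\ge n_0$. Comparison with (21) then gives
$$|\hat v_{n+1}-v_{n+1}(\zeta_{n+1})|\le\kappa|\hat v_n-v_n(\zeta_n)|+o(1).$$
Consequently, $\log|x_{n+1}/x_n|=\operatorname{Re}L_n(\zeta_n)+o(1)$.

Fix an integer $l$ with $l\inf_ng(\zeta_n)-K\ge2$. Since $\zeta_{n+1}-\zeta_n\to0$, (24) implies $\log|x_{n+l}/x_n|\ge1$ for all large $n$. Hence $|x_n|\to\infty$. □

We next prove convergence for periodic parameters.

**Theorem 9.** *Let $t_n$ and $\gamma_n$ satisfy Assumption 4. There is $\tau_0>0$, depending only on these sequences and on $\eta$, with the following property. Let $0<\tau\le\tau_0$, let $\{\alpha_n\}$ satisfy (C1), and suppose that*
$$0<\alpha_n\le\tau^2,\qquad\lambda_n\equiv\lambda\le\tau^2,\qquad\beta_n=1-\alpha_n-\frac{\tau t_n}{\omega},\tag{25}$$
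*where $0<\lambda<2\beta$ and $\omega=4\beta/(2\beta+\lambda)$. Then, for every problem, Algorithm 7 stays in $C$ and converges strongly to the solution $q$ of (8).*

*Proof.* For small $\tau$, (25) defines a schedule and $\eta(1+\lambda)<1$. Let $\rho=\max|\gamma_n|$, and divide $d_n$ by $\omega$. Put $r_n=r(x_n)$ and $h_n=\alpha_n(f(x_n)-x_n)$. As long as the iterates lie in $C$, (19) reads
$$d_{n+1}=-r_n+\gamma_nd_n,\qquad x_{n+1}=x_n+\tau t_nd_{n+1}+h_n,\tag{26}$$
with $d_0=-r_0$.

*Step 1 (the iterates remain in $C$).* Suppose that $x_0,\ldots,x_l\in C$. Let $\varphi$ be a continuous affine function that is nonnegative on $C$, and let $\varphi_0$ be its linear part. By separation, it suffices to show that $\varphi(x_{l+1})\ge0$.

Consider the scalar system
$$Z_{n+1}=-Y_n+\gamma_nZ_n,\qquad Y_{n+1}=(1-\alpha_n)Y_n+\tau t_nZ_{n+1}.\tag{27}$$
By (26), the pair $(\varphi(x_n),\varphi_0(d_n))$ is a superposition of solutions of (27) with the following starting values and nonnegative weights:

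- $(Y_0,Z_0)=(1,-1)$, with weight $\varphi(x_0)$;
- $(Y_{j+1},Z_{j+1})=(1,0)$, with weight $\alpha_j\varphi(f(x_j))$;
- $(Y_{j+1},Z_{j+1})=(\tau t_j,1)$, with weight $\varphi(p(x_j))$, multiplied by $1+\gamma_0$ if $j=0$.

We show that $Y_n\ge0$ for each of these solutions. Let $\bar t=\max t_n$, and fix $\epsilon>0$ with $\rho<1-\bar t\rho\epsilon$. If $\tau|Z_n|\le\epsilon Y_n$, then
$$\tau|Z_{n+1}|\le(\tau+\rho\epsilon)Y_n,\qquad Y_{n+1}\ge\big(1-\tau^2-\bar t(\tau+\rho\epsilon)\big)Y_n.$$
So for small $\tau$, the cone $\tau|Z|\le\epsilon Y$ is invariant and contains the first two starting values.

For the third, let $\underline c=\inf c_{n,m}>0$ and fix $m_0$ with $\rho^{m_0}<\epsilon\underline c/2$. Uniformly in $j$, for $j\le m\le j+m_0$ we have
$$Y_{m+1}/\tau=c_{j,m}+O(\tau),\qquad Z_{m+1}=\gamma_{j+1}\cdots\gamma_m+O(\tau).$$
For small $\tau$, these $Y_{m+1}$ are positive, and the solution is in the cone when $m=j+m_0$. Thus $x_{l+1}\in C$.

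*Step 2 (a Lyapunov function).* In this step and the next, $q$ may be any point of $\Omega$. We write $\Delta$ for the increment from $n$ to $n+1$, and $K$ for constants that depend only on $\{t_n\}$ and $\{\gamma_n\}$. Put
$$X_n=x_n-q,\qquad G_n=Gx_n-Gq,\qquad N_n=N(x_n)-N(q)=r_n-G_n,$$
$$e_n=d_n+s_{n-1}r_n,\qquad\delta_n=\tau\gamma_nc_nd_n.$$
From (10) and (26) we obtain
$$\begin{aligned}d_{n+1}&=-s_nr_n+\gamma_ne_n,&e_{n+1}&=\gamma_ne_n+s_n\Delta r_n,\\ \delta_n&=\tau c_n\big(\gamma_ne_n-(s_n-1)r_n\big),\quad&w_n&:=\Delta x_n+\Delta\delta_n=-\tau c_nr_n+h_n.\end{aligned}\tag{28}$$
Let $-\kappa_1<0$ be the mean of $Q_n$ over a period. Choose a periodic sequence $\pi_n\ge0$ with $\pi_{n+1}-\pi_n=-Q_n-\kappa_1$. Define
$$\begin{aligned}\Phi_n&=\tfrac12\|X_n+\delta_n\|^2+W_q(x_n)-\langle N_n,\delta_n\rangle+\tfrac12\|r_n\|^2,\\ V_n&=\Phi_n+\tau^2\pi_n\|r_n\|^2+\|e_n\|^2.\end{aligned}\tag{29}$$

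Let $\Theta_n=\|X_n\|^2+\|r_n\|^2+\|e_n\|^2$. Since $\|\delta_n\|\le K\tau(\|r_n\|+\|e_n\|)$, removing $\delta_n$ and $\pi_n$ from (29) changes $V_n$ by at most $K\tau\Theta_n$. Also,
$$\|X_n\|^2+\|r_n\|^2\le3\big(\|p(x_n)-q\|^2+\|r_n\|^2\big).$$
Hence Lemma 2(iv) gives, for small $\tau$,
$$\tfrac17\Theta_n\le V_n\le2\Theta_n.\tag{30}$$

*Step 3 (the descent inequality).* By Lemma 2(iii) and $\Delta N_n=\Delta r_n-\Delta G_n$,
$$\begin{aligned}\Delta\Phi_n\le{}&\langle X_n-N_n,w_n\rangle+\langle\delta_n,w_n\rangle+\tfrac12\|w_n\|^2+\langle\Delta r_n,r_n\rangle\\&-\langle\Delta r_n,\delta_{n+1}\rangle+\langle\Delta G_n,r_{n+1}+\delta_{n+1}\rangle.\end{aligned}\tag{31}$$
Write $R=\|r_n\|$, $E=\|e_n\|$, and $U=\|\Delta r_n\|$. Then
$$\|\delta_n\|+\|\delta_{n+1}\|\le K\tau(R+E),\qquad\|\Delta x_n\|\le K\tau(R+E)+\|h_n\|.$$

Since $c_n>0$, Lemma 2(i) and (28) give
$$\begin{aligned}\langle X_n-N_n,w_n\rangle&\le\langle X_n+G_n,h_n\rangle+R\|h_n\|,\\ \langle\delta_n,w_n\rangle+\tfrac12\|w_n\|^2&\le\tau^2Q_nR^2+K\tau^2RE+K\|h_n\|(R+E+\|h_n\|).\end{aligned}$$
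Next, $\tau t_ns_nr_n=-\Delta x_n+\tau t_n\gamma_ne_n+h_n$, and $s_n>0$. With $\kappa_2=1/(2\max t_ns_n)$, Lemma 2(ii) and $\lambda\le\tau^2$ give
$$\langle\Delta r_n,r_n\rangle\le-\frac{\kappa_2}{\tau}U^2+KEU+K\tau^3\|\Delta x_n\|^2+\frac K\tau U\|h_n\|.$$
The second line of (31) is at most $K\tau U(R+E)+K\tau^2\|\Delta x_n\|(R+E+U)$. The remaining parts of $V_n$ satisfy
$$\begin{aligned}\Delta\big(\tau^2\pi_n\|r_n\|^2\big)&\le-\tau^2(Q_n+\kappa_1)R^2+K\tau^2U(R+U),\\ \Delta\|e_n\|^2&\le-(1-\rho^2)E^2+KU(E+U).\end{aligned}$$

When these estimates are added, the terms containing $Q_n$ cancel. Put $\Gamma=\tau^2R^2+E^2+U^2/\tau$ and $\kappa_3=\min\{\kappa_1,\kappa_2,1-\rho^2\}$. For $\tau\le1$, each of
$$\tau^3R^2,\quad\tau^2RE,\quad\tau RU,\quad\tau E^2,\quad EU,\quad U^2$$
is at most $\sqrt\tau\,\Gamma$. Therefore
$$\Delta V_n\le-(\kappa_3-K\sqrt\tau)\Gamma+\langle X_n+G_n,h_n\rangle+\frac K\tau\|h_n\|(R+E+U+\|h_n\|).$$
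Require $K\sqrt\tau\le\kappa_3/4$ and apply Young's inequality to the last term. With $\kappa_\tau=\kappa_3\tau^2/2$ and a constant $K_\tau$ depending on $\tau$, we obtain
$$V_{n+1}\le V_n-\kappa_\tau\big(\|r_n\|^2+\|e_n\|^2\big)+\langle X_n+G_n,h_n\rangle+K_\tau\|h_n\|^2.\tag{32}$$

*Step 4 (strong convergence).* Now let $q$ solve (8). Put $\mu=1-\eta(1+\lambda)>0$ and $\xi_n=\langle X_n+G_n,f(q)-q\rangle$. Since $\langle G_n,X_n\rangle\ge0$,
$$\langle X_n+G_n,h_n\rangle\le\alpha_n\big(\xi_n-\mu\|X_n\|^2\big).$$
Moreover, $\|h_n\|\le\alpha_n(2\|X_n\|+\|f(q)-q\|)$. By (30), (32), and $\alpha_n\to0$, there is a constant $K'$ such that, for all large $n$,
$$V_{n+1}\le\left(1-\frac{\mu\alpha_n}4\right)V_n+\alpha_nb_n,\qquad b_n:=\xi_n-\frac{\kappa_\tau\|r_n\|^2}{2\alpha_n}+K'\alpha_n.\tag{33}$$
By (30), $\xi_n\le\mu V_n/8+K''$ for some constant $K''$. Hence (33) shows that $\{V_n\}$ is bounded, and so are $\{x_n\}$ and $\{\xi_n\}$.

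Suppose that $b_n$ exceeds a positive constant along a subsequence. Along that subsequence, $r_n\to0$ and $\liminf\xi_n>0$, contrary to Lemma 3(ii). Thus $\limsup b_n\le0$. Lemma 1 gives $V_n\to0$, and (30) gives $x_n\to q$. □

The two theorems together give the exact thresholds.

**Theorem 10.** *(i) Let $0\le a<1$ and $0<b<1$. A universal schedule with $-a\le\gamma_n\le b$ for all $n$ exists if and only if $2a+b>1$.*

*(ii) Let $0<\rho<1$. A universal schedule with convergent $\{\beta_n\}$ and $|\gamma_n|\le\rho$ for all $n$ exists if and only if $\rho>\rho_*$.*

*Proof.* Necessity follows from Theorem 8. For sufficiency, we construct sequences satisfying Assumption 4 and apply Theorem 9 with $\alpha_n=\tau^2/(n+1)$.

(i) Since $a/(1-b)>1/2$, there is $P\ge3$ such that $\Sigma=1+b+\cdots+b^{P-2}$ satisfies $a\Sigma>1/2$. Choose $a'\in(0,a]$ with $1/2<a'\Sigma<1$. For small $\epsilon>0$, repeat the patterns
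$$\begin{aligned}(\gamma_0,\ldots,\gamma_{P-1})&=(0,b,\ldots,b,-a'),\\(t_0,\ldots,t_{P-1})&=(\epsilon,\ldots,\epsilon,a'+\epsilon,1).\end{aligned}$$
Then $s_n\ge1$ for $0\le n\le P-2$, and $s_{P-1}=1-a'\Sigma\in(0,1/2)$. Also, $c_{P-1}=1$, and $\epsilon\le c_n\le\epsilon/(1-b)$ for $0\le n\le P-2$.

For $0\le n\le P-1$, the partial sum $c_{n,m}$ is at least $\epsilon$ if $m\le P-2$, and equals $c_n$ otherwise. Finally,
$$\sum_{n=0}^{P-1}Q_n=\tfrac12-a'\Sigma+O(\epsilon^2)<0.$$

(ii) After decreasing $\rho$, we may assume that $\rho_*<\rho<1/2$. Take $t_n\equiv1$ and $\gamma_n=(-1)^n\rho$. Assumption 4 follows from (13) and (14), and the sequence $\{\beta_n\}$ in (25) converges. □

## 4. Consequent Results

We first specialize Theorems 9 and 10.

**Corollary 11.** *For $0<\rho<1$, a universal schedule with $|\gamma_n|\le\rho$ exists if and only if $\rho>1/3$. No schedule with all $\gamma_n\ge0$ is universal. If $C=H$ or $B$ is inverse strongly monotone, the limit in Theorem 9 is the usual viscosity solution $q=P_\Omega f(q)$.*

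*Proof.* The first two assertions are Theorem 10(i) with $a=b=\rho$ and with $a=0$. In either of the last two cases, $B$ is constant on $\Omega$. Then (8) reduces to the characterization of $q=P_\Omega f(q)$. □

Without viscosity and with constant relaxation, (26) becomes
$$x_{n+1}=x_n+\tau\big(P_C(x_n-\lambda Bx_n)-x_n\big)+\gamma_n(x_n-x_{n-1}).\tag{34}$$
For $C=H$, this is Polyak's heavy-ball method [16] with a constant step and variable momentum.

**Corollary 12.** *Let $0<\rho<1$. The following are equivalent.*

*(i) There are $\tau,\lambda>0$ and $\{\gamma_n\}\subset[-\rho,\rho]$ such that, for all $H$, $C$, and $B$ as in Section 2 and all $x_{-1}=x_0\in C$, the sequence (34) stays in $C$ and converges weakly to a point of $\Omega$.*

*(ii) $\rho>\sqrt{\sqrt5-2}$.*

*For example, $\gamma_n=0.49(-1)^n$ gives this convergence for all sufficiently small $\tau$ and all $0<\lambda\le\tau^2$.*

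*Proof.* Let $\rho\le\rho_*$. For $C=\mathbb C$ and $Bx=i\theta x$, (34) is (20) with $\alpha_n=0$, $\hat t_n=t_n=1$, $\zeta_n=\theta\tau\lambda$, and $d_0=0$. Steps 1–3 in the proof of Theorem 8 apply unchanged and give divergence.

Conversely, take the alternating parameters from the proof of Theorem 10(ii). Steps 1–3 in the proof of Theorem 9 hold with $\alpha_n=0$ and $d_0=0$. In Step 1, the value $(1,-1)$ becomes $(1,0)$ and the factor $1+\gamma_0$ disappears.

By (30) and (32), $\{x_n\}$ is bounded, $r_n\to0$, $e_n\to0$, and $V_n$ converges for each $q\in\Omega$. By (9), $W_q(x_n)\to0$. Hence $\|x_n-q\|$ converges for each $q\in\Omega$. All weak cluster points lie in $\Omega$ by Lemma 3(ii). For two such points $q$ and $q'$, the sequence $\langle x_n,q-q'\rangle$ converges, which forces $q=q'$. □

## 5. Examples

The following examples show that two features of [3, Theorem 14] are lost for monotone mappings, whichever conjugate parameters with $\sup|\gamma_n|<1$ are used. In both, $H=\mathbb R^2$ and $f\equiv(1,0)$.

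**Example 1 (the usual viscosity solution is missed).** Let $C=[0,1]\times[-1,1]$ and $B(z_1,z_2)=(1+z_2,-z_1)$. Then $B$ is monotone and $1$-Lipschitz, and $\Omega=\{0\}\times[-1,1]$. The usual viscosity solution is $P_\Omega(1,0)=(0,0)$. Condition (8), however, reads
$$(q_2-\lambda)(z_2-q_2)\ge0,\quad\forall z_2\in[-1,1].$$
So the limit in Theorem 9 is $(0,\lambda)$.

In fact, no schedule with constant $\lambda_n=\lambda$ gives $x_n\to(0,0)$. Suppose otherwise, and let $\Lambda(z)=\lambda z_1+z_2$. For $u\in C$ near the origin, $p(u)=(0,\Lambda(u))$, so $\Lambda(p(u)-u)=0$. Hence $\Lambda(d_n)$ eventually decays geometrically. Also, $\Lambda(P_Cx_n)\ge\Lambda(x_n)$ for large $n$. For such $n$, (19) gives
$$\Lambda(x_{n+1})\ge\Lambda(x_n)+\tfrac12\lambda\alpha_n-|\Lambda(d_{n+1})|.$$
This contradicts $\sum\alpha_n=\infty$.

**Example 2 (an equilibrium step defeats every schedule).** Let $C=[-1,1]^2$, $B(z_1,z_2)=(z_2,-z_1)$, and $F(z,z')=|z_2'|-|z_2|$. The bifunction $F$ is continuous, monotone, and convex in $z'$. Since $C$ is compact, it satisfies [3, Assumption 2]. Its equilibrium set is $[-1,1]\times\{0\}$, and $\mathrm{VI}(C,B)=\{0\}$. Thus $0$ is the unique common solution.

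As in [3, Corollary 16], replace $P_C$ in the definition of $u_n$ by the resolvent of $F$, with resolvent parameters bounded away from zero. Near the origin, these resolvents send $(z_1,z_2)$ to $(z_1,0)$.

Suppose that $x_n\to0$ for some schedule. Then the first coordinate of $T_nu_n-u_n$ eventually vanishes, so the first coordinate of $d_n$ is absolutely summable. For large $n$,
$$x_{n+1,1}\ge x_{n,1}+\tfrac12\alpha_n-|d_{n+1,1}|,$$
which again contradicts $\sum\alpha_n=\infty$.

## 6. Conclusion

For the variational inequality part of the algorithm in [3], with plain viscosity and a contraction into $C$, a sign-changing conjugate term can replace inverse strong monotonicity. This is possible exactly when the bound on $|\gamma_n|$ exceeds $1/3$, or exceeds $\sqrt{\sqrt5-2}$ if the relaxation parameters must converge. For the schedules constructed here, the limit is described by (8). Example 2 shows that general equilibrium constraints require a change in the algorithm itself. Our convergence proof uses small steps, and we have not determined the largest admissible steps or the rate of convergence.
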